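# Learning Which Measurement to Perform: The Minimax Regret of Prediction from Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives quantum states one at a time and must give an answer for each. It is then told a label, which fixes the loss of every possible answer. Its goal is to do almost as well as the best of $m$ given measurements. We determine the minimax regret of this problem for independent, identically distributed data, allowing arbitrary instruments and unlimited quantum memory. If the best measurement makes at most $L$ mistakes in expectation in $T$ rounds, the regret is $\min\{m+\sqrt{mL},\ \sqrt T+(TL)^{1/3}\}$, up to a factor $O(\sqrt{\log m})$. For classical data it is $O(\log m+\sqrt{L\log m})$. When one measurement never errs, the optimal number of mistakes over long horizons is exactly $(m-1)/2$, the cost of trying the measurements in random order. This holds already for a single qubit, and also for a game with five labels. Hence the polylogarithmic regret known for pure-state tomography does not extend to general noiseless tasks.

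## 1. Introduction

A quantum system that has been measured to perform a task is usually of little use for finding out how the task should have been performed. Lumbreras and Tomamichel [1], extending the qubit result of [2], found a case in which this conflict is mild. Their learner tests copies of an unknown $d$-dimensional pure state with rank-one projectors, and only $O(d^3\log^2T)$ of the $T$ tests fail in expectation. The correct projector has a certain outcome, so noise and disturbance vanish as the learner approaches it. They ask about the scope of this approach, mentioning structured families, verification, state discrimination and calibration.

We study a general form of that question. A task is given by a loss function $\ell$ and $m$ candidate measurements. In round $t$ the learner receives one copy of a state $\rho_t$, outputs an answer $a_t$, and then sees a label $y_t$. If $p_*$ is the error probability of the best candidate, then

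$$\operatorname{Regret}(T):=\sum_{t=1}^T\ell(a_t,y_t)-Tp_* .$$

The regime that corresponds to [1] is $p_*=0$.

For classical data this is prediction with expert advice. When $Tp_*\le L$, the halving and weighted-majority algorithms [3, 4] give regret $O(\log m+\sqrt{L\log m})$. For quantum data, polylogarithmically many labelled copies still suffice to select a good measurement at fixed accuracy [5, 6]. Together with [1], this suggests that noiseless tasks should have regret polylogarithmic in $m$ and $T$. We show that the true dependence on $m$ is exponentially worse.

**Main result (informal theorem).** For independent, identically distributed data, the minimax regret over all tasks satisfies

$$c\min\Big\{m+\sqrt{mL},\ \sqrt T+(TL)^{1/3}\Big\}\le R(T,m,L)\le C\min\Big\{m+\sqrt{mL},\ \sqrt{T\log m}+(TL\log m)^{1/3}\Big\}.$$

Thus it is $\widetilde\Theta(\min\{m,\sqrt T\})$ without noise and $\widetilde\Theta(\min\{\sqrt{mT},T^{2/3}\})$ with unrestricted noise. Moreover,

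$$\lim_{T\to\infty}R(T,m,0)=\frac{m-1}{2}.$$

Both noiseless statements also hold for arbitrary fixed data sequences.

The two terms of the minimum come from two simple protocols. One treats the candidates as arms of a bandit. The other gives up on some rounds and stores their states intact. In the worst case, weak measurements, retained post-measurement states and coherent memory improve on the better of the two by at most a logarithmic factor.

Regret lower bounds for quantum bandits [2, 7] and bandit PCA [8] restrict the learner to prescribed measurements and their outcomes. The exponential lower bounds of [9] restrict its quantum memory. Ours impose neither restriction. In online learning of states and effects [10, 11], the input of each round is a classical description, so answering does not disturb it. The exponent $2/3$ is familiar from label-efficient prediction [12], where feedback is limited by the rules. Here every label is revealed for free.

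**Proof overview.** The general lower bound uses hidden matching [13], with noise that favours one unknown matching. We bound the distinguishability of two sources by the number of avoidable mistakes plus the number of uses of the favoured matching. As in adaptive metrology [14, 15], we exploit the freedom to choose a purification. Ours depends on the learner's answer, and its cross terms cancel because the label arrives after that answer. The exact constant needs a second construction, in which each wrong candidate is refuted by a rare example that is almost invisible unless the learner errs on it.

**Organization.** Section 2 defines the model, and Section 3 analyses the two protocols. Section 4 proves the matching lower bound. Section 5 obtains the exact constant, Section 6 treats arbitrary sequences, and Section 7 discusses open problems.

## 2. Preliminaries

### 2.1 Notation and conventions

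Let $[m]=\{1,\dots,m\}$. Logarithms are natural, and $\widetilde\Theta$ hides powers of $\log m$. The constants $c,C>0$ may change between lines and are universal, except in Section 5. A POVM $E=(E^a)_a$ is a family of positive operators summing to the identity $\mathbb I$.

We use three standard facts about positive definite operators. The logarithm is operator monotone and operator concave, inversion reverses the order, and tensor products preserve it.

### 2.2 Problem setting and objective

A *game* consists of a dimension $d$, finite sets of answers and labels, a loss $\ell(a,y)\in\{0,1\}$, and POVMs $M_1,\dots,M_m$ on $\mathbb C^d$ whose outcomes are answers. We call these POVMs *hypotheses* and assume $m\ge2$. An *example* is a pair $(\rho,y)$ of a state and a label. A round with loss one is a *mistake*.

In round $t$ the learner applies any instrument jointly to its quantum memory and one copy of $\rho_t$. The outcome is the classical answer $a_t$. The learner keeps the post-measurement state and then receives $y_t$. It need not use any of the hypotheses.

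Conditioned on all previous examples and answers, the memory is in a definite state. The next answer is therefore generated by a POVM $E_t$ on $\mathbb C^d$ that does not depend on the current example.

A *source* is a finitely supported distribution from which examples are drawn independently. Hypothesis $h$ has risk

$$p_h=\mathbb E\sum_a\ell(a,y)\operatorname{Tr}(\rho M_h^a),$$

and $p_*=\min_hp_h$. For $0\le L\le T$, define

$$R(T,m,L):=\sup_{\text{games}}\ \inf_{\text{learners}}\ \sup_{\text{sources with }Tp_*\le L}\mathbb E[\operatorname{Regret}(T)].$$

The learner knows the game, $T$ and $L$.

A fixed sequence of examples is *noiseless* if some hypothesis has error probability zero on all of them. Let $R_{\rm seq}(T,m)$ be the minimax expected number of mistakes when the inner supremum runs over such sequences. Then $R(T,m,0)\le R_{\rm seq}(T,m)$.

## 3. Two Protocols

### 3.1 The bandit protocol

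We use the following theorem of Audibert and Bubeck [16]. For $m$ arms with independent Bernoulli losses and $n$ pulls, there is an algorithm whose expected loss exceeds that of the best arm by at most $C_0\sqrt{mn}$, with $C_0$ universal.

**Proposition 1.** $R_{\rm seq}(T,m)\le(m-1)/2$, and $R(T,m,L)\le C(m+\sqrt{mL})$.

*Proof.* For the first bound, order the hypotheses uniformly at random and use each until its first mistake. On average, $(m-1)/2$ of them precede a fixed error-free one.

For the second, put $\theta=\max\{L,1/2\}/T\ge p_*$. If $\theta>1/2$, then $L>T/2$ and the cited algorithm suffices.

Otherwise let $b=\lfloor1/(2\theta)\rfloor$. A *pull* of $h$ uses $M_h$ until its first mistake or for $b$ rounds, whichever comes first. It has loss one if a mistake occurs. Its mean loss is $q_h=1-(1-p_h)^b$, and the best mean is $q_*\le bp_*\le1/2$. Its expected length is $\tau_h=\sum_{j<b}(1-p_h)^j$, and

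$$q_h-q_*=(p_h-p_*)\sum_{j=0}^{b-1}(1-p_h)^j(1-p_*)^{b-1-j}\ge\tfrac12(p_h-p_*)\tau_h .$$

Run the cited algorithm in epochs of $n=\lceil16C_0^2m+8T/b\rceil\le C(m+L)$ pulls. By the display, each epoch has expected regret at most $2C_0\sqrt{mn}$. Truncating it at round $T$ only decreases this.

The expected number of pulls with loss one in an epoch is at most $n/2+C_0\sqrt{mn}\le3n/4$. By Markov's inequality, with probability at least $1/7$ the epoch contains $n/8$ pulls of full length, which cover $T$ rounds. So at most seven epochs are started in expectation. ∎

### 3.2 The storing protocol

The next lemma is a form of measurement selection [5, 6] that improves when $p_*$ is small. It combines the potential argument of [4] with the decoder of Beigi and Tomamichel [17].

**Lemma 2.** For $0<\eta\le1/2$, there is a measurement on $n$ labelled examples whose outcome $\hat h$ satisfies

$$\mathbb E\,p_{\hat h}\le(1+\eta)p_*+\frac{\log m}{\eta n}.$$

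*Proof.* Put $\omega=\mathbb E[\rho\otimes|y\rangle\langle y|]$ and $\Lambda_h=\sum_{a,y}\ell(a,y)M_h^a\otimes|y\rangle\langle y|$. Then $0\le\Lambda_h\le\mathbb I$ and $p_h=\operatorname{Tr}\omega\Lambda_h$. Define

$$W_{h,t}=(\mathbb I-\eta\Lambda_h)^{\otimes t},\qquad S_t=\sum_hW_{h,t},\qquad F_t^h=\int_0^\infty(S_t+r)^{-1}W_{h,t}(S_t+r)^{-1}\,dr .$$

The operators $F_t^h$ form a POVM on $t$ examples. Call its outcome $h_t$.

By operator concavity, the logarithm lies below its tangent at $S_t\otimes\mathbb I$. Hence

$$\log S_{t+1}\le(\log S_t)\otimes\mathbb I-\eta\sum_hF_t^h\otimes\Lambda_h .$$

Taking expectations and summing, with $S_0=m$, gives

$$\eta\sum_{t=0}^{n-1}\mathbb E\,p_{h_t}\le\log m-\operatorname{Tr}(\omega^{\otimes n}\log S_n).$$

For an optimal $h$, use $S_n\ge W_{h,n}$ and $\log(1-z)\ge-z-z^2$ on $[0,1/2]$. The right-hand side is then at most $\log m+n(\eta+\eta^2)p_*$. Choose $t$ uniformly in $\{0,\dots,n-1\}$ and measure only $F_t$. ∎

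**Proposition 3.** $R(T,m,L)\le C\big(\sqrt{T\log m}+(TL\log m)^{1/3}\big)$.

*Proof.* Store the first $n=\lceil\sqrt{T\log m/\eta}\,\rceil$ states and answer arbitrarily in those rounds. Apply Lemma 2 and use $M_{\hat h}$ in any remaining rounds. The expected regret is at most $1+2\sqrt{T\log m/\eta}+\eta L$. Take $\eta=\min\{1/2,(T\log m)^{1/3}L^{-2/3}\}$. ∎

If each state came with a second copy, storing would be free. Applying Lemma 2 on blocks of doubling length would then give regret $O(\sqrt{L\log m}+\log m\log 2T)$. The lower bounds below are therefore caused by having to answer and learn with the same copy.

## 4. Information and Disturbance in the Matching Game

### 4.1 The game and its sources

Let $d=2m$ and index the basis by $\{0,1\}\times\mathbb Z_m$. For $h\in\mathbb Z_m$, let $\mathcal M_h$ be the perfect matching with edges $\{(0,i),(1,i+h)\}$. These matchings partition the complete bipartite graph.

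An answer $a=(e,b)$ consists of an edge $e=\{i,j\}$ and a sign $b$. A label consists of a string $x\in\{\pm1\}^d$ and a flag, *clean* or *noisy*. The answer is a mistake if $b\ne x_ix_j$.

Hypothesis $h$ measures in the basis $(|i\rangle+b|j\rangle)/\sqrt2$, where $\{i,j\}\in\mathcal M_h$ and $b=\pm1$. This is the measurement of [13]. Physically, it is an interferometer with delay $h$, as in round-robin phase-shift key distribution [18].

Fix $0<\varepsilon\le1/2$ and $0<\Delta\le1$. Under the source $P_h$, the string $x$ is uniform and the flag is independently noisy with probability $\varepsilon$. The states of clean and noisy rounds are, respectively,

$$|\phi_x\rangle=\frac1{\sqrt d}\sum_kx_k|k\rangle,\qquad \sigma_x=\frac1d\Big(\mathbb I+\Delta\sum_{\{k,l\}\in\mathcal M_h}x_kx_lX_{\{k,l\}}\Big),$$

where $X_{\{k,l\}}=|k\rangle\langle l|+|l\rangle\langle k|$. The reference source $P_\varnothing$ has $\Delta=0$ and does not depend on $h$.

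No hypothesis errs in a clean round. Under $P_h$, hypothesis $h$ has risk $p_*=\varepsilon(1-\Delta)/2$ and all others have risk $\varepsilon/2$.

For a POVM $E$, let $\beta(E)$ be its error probability in a clean round, and put

$$w(E)=\frac1d\sum_{e\in\mathcal M_h,\,b}\operatorname{Tr}E^{(e,b)}.$$

Averaged over $x$, both kinds of state equal $\mathbb I/d$. So under either source, $w(E)$ is the probability of answering with an edge of $\mathcal M_h$. Let $n_h$ count the answers with such an edge, and let $B$ count the mistakes in clean rounds.

**Lemma 4.** Every POVM satisfies

$$\frac1d\sum_{e,b}\sum_{l\notin e}\langle l|E^{(e,b)}|l\rangle\le2\beta(E).\tag{1}$$

Every learner satisfies

$$\mathbb E_h[\operatorname{Regret}(T)]\ge\mathbb E_h\Big[B+\frac{\varepsilon\Delta}2(T-n_h)\Big].\tag{2}$$

*Proof.* The loss of $(\{i,j\},b)$ is $(1-bx_ix_j)/2$. Averaging over $x$ gives

$$\beta(E)=\frac1{2d}\sum_{e,b}\operatorname{Tr}\big[E^{(e,b)}(\mathbb I-bX_e)\big].$$

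Since $\mathbb I-bX_e\ge\sum_{l\notin e}|l\rangle\langle l|$, we obtain (1).

Under $P_h$, the error probability in a noisy round is

$$\frac12-\frac\Delta{2d}\sum_{e\in\mathcal M_h,\,b}b\operatorname{Tr}\big[E^{(e,b)}X_e\big]\ge\frac{1-\Delta w(E)}2 .$$

The conditional regret of round $t$ is thus at least $(1-\varepsilon)\beta(E_t)+\varepsilon\Delta(1-w(E_t))/2$. Summing gives (2). ∎

### 4.2 A purification that depends on the answer

The next lemma is the main step. It holds with arbitrary quantum memory, and its bound does not depend on the number of rounds.

**Lemma 5.** Stop a learner by time $T$ using any rule based on its answers and labels. Suppose that the stopped run always has $B\le B_0$ and $n_h\le n_0$. Then the laws of the stopped record under $P_\varnothing$ and $P_h$ have total variation distance at most

$$\sqrt{2\varepsilon\Delta^2(4B_0+n_0)}.$$

*Proof.* Let the memory keep all ancillas and a copy of the record. In a given round the learner then has one Kraus operator $K_a$ for each answer. Put $K_{a,k}=K_a(\,\cdot\otimes|k\rangle)$, so that $\sum_aK_{a,k}^\dagger K_{a,k}=\mathbb I$. These operators do not depend on the current label.

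For each answer $a=(e,b)$, orient every edge of $\mathcal M_h$ as an ordered pair $(k,l)$, choosing $l\notin e$ whenever possible. This is possible for every edge other than $e$ itself. Call the resulting set of pairs $\mathcal O_a$. For any orientation,

$$d\,\sigma_x=\sum_{(k,l)\in\mathcal O_a}\Big[(|k\rangle+\Delta x_kx_l|l\rangle)(\langle k|+\Delta x_kx_l\langle l|)+(1-\Delta^2)|l\rangle\langle l|\Big].$$

Introduce an inaccessible register $\mathsf R$ and define

$$V_\Delta=\frac1{\sqrt{2^dd}}\sum_{x,a}|x,a\rangle\otimes\sum_{(k,l)\in\mathcal O_a}\Big[(K_{a,k}+\Delta x_kx_lK_{a,l})\otimes|k\rangle_{\mathsf R}+\sqrt{1-\Delta^2}\,K_{a,l}\otimes|l\rangle_{\mathsf R}\Big].$$

Here $|x,a\rangle$ stands for two copies of the record, one held by the learner and one inaccessible. Tracing out the inaccessible registers gives the branch $2^{-d}K_a(\,\cdot\otimes\sigma_x)K_a^\dagger$ for each $(x,a)$. So $V_\Delta$ is an isometry that implements a noisy round under $P_h$, and $V_0$ implements one under $P_\varnothing$.

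Neither $K_a$ nor $\mathcal O_a$ depends on $x$, and $\mathbb E_x[x_kx_l]=0$. Therefore the cross terms vanish, and

$$V_0^\dagger V_\Delta=\mathbb I-\big(1-\sqrt{1-\Delta^2}\big)\Gamma,\qquad\Gamma=\frac1d\sum_a\sum_{(k,l)\in\mathcal O_a}K_{a,l}^\dagger K_{a,l}\ge0 .$$

Use a common isometry for both sources in clean rounds, and also after stopping. Different flags and different past records are orthogonal. Hence the isometries for the whole of round $t$ satisfy

$$U_{\varnothing,t}^\dagger U_{h,t}=\mathbb I-\lambda\Gamma_t,\qquad\lambda=\varepsilon\big(1-\sqrt{1-\Delta^2}\big)\le\varepsilon\Delta^2,\tag{3}$$

where $\Gamma_t$ is the operator $\Gamma$ on running records and zero on stopped ones.

Let $\xi_{\varnothing,t}$ and $\xi_{h,t}$ be the global pure states before round $t$. By the choice of orientation and (1), a memory state that induces the POVM $E$ has $\langle\Gamma\rangle\le2\beta(E)+w(E)$. So for either source,

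$$\sum_t\langle\xi_t|\Gamma_t|\xi_t\rangle\le\frac{2\,\mathbb EB}{1-\varepsilon}+\mathbb E\,n_h\le4B_0+n_0 .$$

Let $z$ be the overlap of the two final states. Telescoping (3) and applying Cauchy–Schwarz gives

$$1-\operatorname{Re}z=\lambda\sum_t\operatorname{Re}\langle\xi_{\varnothing,t}|\Gamma_t|\xi_{h,t}\rangle\le\varepsilon\Delta^2(4B_0+n_0).$$

The record is obtained by measuring the final state. The total variation distance is thus at most $\sqrt{1-|z|^2}\le\sqrt{2(1-\operatorname{Re}z)}$. ∎

### 4.3 Regret analysis

We now use the least-played-arm argument for bandits [19]. Set $c_0=10^{-3}$.

**Proposition 6.** If $\varepsilon\Delta^2\le c_0\min\{1,m/T\}$, then for every learner there is an $h$ with

$$\mathbb E_h[\operatorname{Regret}(T)]\ge\frac16\min\Big\{\frac{c_0}{\varepsilon\Delta^2},\ \frac{\varepsilon\Delta T}8\Big\}.$$

*Proof.* Since $\sum_hn_h=T$, some $h$ has $\mathbb E_\varnothing n_h\le T/m$. Stop when $B$ reaches $B_0=\lceil c_0/(\varepsilon\Delta^2)\rceil$ or $n_h$ reaches $n_0=\lceil3T/(2m)\rceil$.

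The assumption gives $\varepsilon\Delta^2B_0\le2c_0$ and $\varepsilon\Delta^2n_0\le5c_0/2$. So the distance in Lemma 5 is at most $\sqrt{21c_0}<1/6$.

Under $P_\varnothing$, the stopped run reaches $n_h=n_0$ with probability at most $2/3$. Under $P_h$ it therefore fails to do so with probability at least $1/6$. In that case the full run has $B\ge B_0$ or $n_h<3T/(2m)\le3T/4$. Apply (2). ∎

**Theorem 7.** For all $m\ge2$, $T\ge1$ and $0\le L\le T$,

$$c\min\Big\{m+\sqrt{mL},\ \sqrt T+(TL)^{1/3}\Big\}\le R(T,m,L)\le C\min\Big\{m+\sqrt{mL},\ \sqrt{T\log m}+(TL\log m)^{1/3}\Big\}.$$

The lower bound holds for the matching game in dimension $2m$.

*Proof.* Propositions 1 and 3 give the upper bound. Let $\Psi$ denote the minimum on the left.

If $L\le\min\{m,\sqrt T\}$, take

$$r=\min\{m,\sqrt T\},\qquad\Delta=1,\qquad\varepsilon=c_0r/T.$$

Then $p_*=0$ and $\Psi\le2r$.

Otherwise take

$$r=\min\{L,\sqrt{mL},(TL)^{1/3}\},\qquad\Delta=r/L,\qquad\varepsilon=c_0L/T.$$

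Then $Tp_*\le L$. We again have $\Psi\le2r$, by the following cases.

- If $L>m$ and $L>\sqrt T$, the second summand dominates in both terms of $\Psi$, and both of these summands are below $L$.
- If $m<L\le\sqrt T$, then $r=\sqrt{mL}\ge m$.
- If $\sqrt T<L\le m$, then $r=(TL)^{1/3}\ge\sqrt T$.

Both choices of parameters satisfy

$$\varepsilon\Delta^2\le c_0\min\{1,m/T\},\qquad \frac{c_0}{\varepsilon\Delta^2}\ge r,\qquad \varepsilon\Delta T=c_0r.$$

Proposition 6 gives regret at least $c_0r/48\ge c_0\Psi/96$. ∎

## 5. The Exact Mistake Bound

The matching game has a large dimension and many labels. We now give a criterion for the exact value $(m-1)/2$, and show that either the dimension or the number of labels can be constant.

### 5.1 Masked games

We use state exclusion [20]: the learner must name a label other than the true one, so $\ell(a,y)=\mathbf 1\{a=y\}$.

Suppose we are given a subspace $V_y\subseteq\mathbb C^d$ for each label and $m$ pure examples $(\chi_k,y_k)$, called *traps*. A POVM is *safe* if $E^yV_y=0$ for all $y$. We call the game *masked* if the following conditions hold.

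1. Each $M_h$ is safe, and $M_h^{y_k}\chi_k=0$ for all $k\ne h$.
2. No safe POVM has $E^{y_k}\chi_k=0$ for all $k$.
3. For all $k$ and all $a\ne y_k$, we can write $\chi_k=w_{k,a}+r_{k,a}$ with $w_{k,a}\in V_{y_k}$ and $r_{k,a}\in V_a$.

The third condition says that, on any branch where a safe instrument answers a trap correctly, the trap acts like a vector of $V_{y_k}$.

In this section constants may depend on the game. Let $\mathcal B$ be a finite list of *background* examples $(\varphi,y)$ with $\varphi\in V_y$. It contains a basis of each $V_y$ and the normalizations of all nonzero $w_{k,a}$ and $r_{k,a}$, with labels $y_k$ and $a$ respectively.

Take $\varepsilon\le\min\{1/(2m),1/(2|\mathcal B|)\}$. The source $P_\varnothing$ gives each trap probability $\varepsilon$ and is otherwise uniform on $\mathcal B$. Let $P_h$ be $P_\varnothing$ conditioned on not drawing trap $h$. By condition 1, hypothesis $h$ has zero risk under $P_h$.

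For $i\in[m]$, let $A_{h,i}$ be the event that there are at least $i$ mistakes in $T$ rounds and none of the first $i$ is on trap $h$.

**Lemma 8.** In a masked game, every learner satisfies

$$\Pr\nolimits_\varnothing(A_{h,i})\le\Pr\nolimits_h(A_{h,i})+C\varepsilon\sqrt T.$$

*Proof.* Write $A=A_{h,i}$. For $s\in[0,\varepsilon]$, draw trap $h$ with probability $s$ and otherwise draw from $P_h$. This interpolates between $P_h$ and $P_\varnothing$. Each background example has the same probability $b_s\ge1/(2|\mathcal B|)$. All probabilities below refer to this source.

Let $\mathcal F_t$ be generated by the examples and answers up to round $t$. Let $\sigma$ be the time of the $i$-th mistake or of the first mistake on trap $h$, whichever is earlier, capped at $T$. Then $A$ is decided at time $\sigma$. Differentiating the source one round at a time gives

$$(1-s)\frac{d}{ds}\Pr(A)=\mathbb E\sum_{t\le\sigma}\Big[\Pr(A\mid\mathcal F_{t-1},\text{ trap }h\text{ in round }t)-\Pr(A\mid\mathcal F_{t-1})\Big].\tag{4}$$

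Fix a history with $t\le\sigma$, and let $\beta_t$ be the conditional probability of a mistake in round $t$. Suppose round $t$ has state $\varphi$ and label $y_h$. An answer $a\ne y_h$ is not a mistake, whichever example was drawn. By linearity, the probability that the answer is $a$ and $A$ occurs equals $\langle\varphi|G^a|\varphi\rangle$ for an operator $0\le G^a\le E_t^a$. Answering $y_h$ on trap $h$ rules out $A$. So the first probability in the brackets of (4) is $\sum_{a\ne y_h}\langle\chi_h|G^a|\chi_h\rangle$.

For any $0\le G\le E_t^a$, Cauchy–Schwarz gives

$$\big|\langle\chi_h|G|\chi_h\rangle-\langle w_{h,a}|G|w_{h,a}\rangle\big|\le\|\chi_h+w_{h,a}\|\sqrt{\langle r_{h,a}|E_t^a|r_{h,a}\rangle}\le C\sqrt{\beta_t}.\tag{5}$$

The last step holds because $r_{h,a}$, if nonzero, is proportional to a background state with label $a$.

Define the bounded random variable

$$O_t=\frac1{b_s}\sum_{a\ne y_h}\|w_{h,a}\|^2\,\mathbf 1\big\{a_t=a,\text{ and example }t\text{ is }(w_{h,a}/\|w_{h,a}\|,\,y_h)\big\},$$

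omitting terms with $w_{h,a}=0$. Put $o_t=\mathbb E[O_t\mid\mathcal F_{t-1}]$.

Applying (5) with $G=E_t^a$ gives $o_t\le1+C\sqrt{\beta_t}$. Applying it with $G=G^a$ bounds the first probability in (4) by $\mathbb E[O_t\mathbf 1_A\mid\mathcal F_{t-1}]+C\sqrt{\beta_t}$. Hence the right-hand side of (4) is at most

$$\mathbb E\Big[\mathbf 1_A\sum_{t\le\sigma}(O_t-o_t)\Big]+C\,\mathbb E\sum_{t\le\sigma}\sqrt{\beta_t}.$$

The first sum is a stopped martingale with bounded increments, so the first term is at most $C\sqrt T$. At most $m$ mistakes occur by time $\sigma$, so $\mathbb E\sum_{t\le\sigma}\beta_t\le m$. The second term is therefore at most $C\sqrt{mT}$. Integrating over $s\in[0,\varepsilon]$ proves the claim. ∎

### 5.2 Two examples

*A single qubit.* Let $\psi_k=\cos\theta_k|0\rangle+\sin\theta_k|1\rangle$ with distinct $\theta_k\in(0,\pi/4)$. The labels are $(k,\pm)$, with $V_{(k,+)}=\psi_k^\perp$ and $V_{(k,-)}=\mathbb C\psi_k$. Hypothesis $h$ is the measurement $\{|\psi_h\rangle\langle\psi_h|,\mathbb I-|\psi_h\rangle\langle\psi_h|\}$, with answers $(h,+)$ and $(h,-)$. Trap $k$ is $\psi_k$ with label $(k,+)$.

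Condition 1 is immediate. Condition 3 holds because the $2m$ lines are distinct. A POVM violating condition 2 would give $\mathbb I=\sum_kc_k(\mathbb I-|\psi_k\rangle\langle\psi_k|)$ with $c_k\ge0$. Taking the trace against the Pauli matrix $\sigma_z$ gives $\sum_kc_k\cos2\theta_k=0$, which is impossible.

*Five labels.* Take an orthonormal basis $u_1,v_1,u_2,\dots,v_{m-1},u_m$ of $\mathbb C^{2m-1}$. For $j\in[m-1]$ put

$$f_j^{1,\pm}=(u_j\pm v_j)/\sqrt2,\qquad f_j^{2,\pm}=(u_{j+1}\pm v_j)/\sqrt2 .$$

The labels are $0$, $(1,\pm)$ and $(2,\pm)$. Let $V_0=\operatorname{span}\{v_j\}$ and $V_a=\{f_j^a:j\in[m-1]\}^\perp$ for $a\ne0$. Trap $k$ is $u_k$ with label $0$. Hypothesis $h$ is the projective measurement

$$M_h^0=|u_h\rangle\langle u_h|,\qquad M_h^{1,\pm}=\sum_{j<h}|f_j^{1,\pm}\rangle\langle f_j^{1,\pm}|,\qquad M_h^{2,\pm}=\sum_{j\ge h}|f_j^{2,\pm}\rangle\langle f_j^{2,\pm}| .$$

This is the pattern of a dimerized chain with a domain wall at $h$ [21].

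Condition 1 is again immediate. For $a\ne0$ we have $V_0^\perp\cap V_a^\perp=\{0\}$, so $V_0+V_a$ is the whole space and condition 3 holds.

For condition 2, let $Z=\sum_k|u_k\rangle\langle u_k|-\sum_j|v_j\rangle\langle v_j|$. Its compression to $V_a^\perp$ vanishes for every $a\ne0$. A safe POVM therefore has $\operatorname{Tr}ZE^0=\operatorname{Tr}Z=1$. Since $E^0$ annihilates every $v_j$, it cannot also annihilate every $u_k$.

### 5.3 Counting the mistakes

**Theorem 9.** In every masked game, each learner has $\mathbb E_h[\operatorname{Regret}(T)]\ge(m-1)/2-CT^{-1/4}$ for some noiseless source $P_h$. Consequently,

$$\lim_{T\to\infty}R(T,m,0)=\sup_TR_{\rm seq}(T,m)=\frac{m-1}2 .$$

This value is attained by a qubit game and by a game with five labels.

*Proof.* We may assume that $T$ is large, and we set $\varepsilon=T^{-3/4}$.

By condition 2, no POVM has zero error on all traps and all background examples. By compactness, the sum of these error probabilities is at least some $c>0$. Under $P_\varnothing$, each round is thus a mistake with conditional probability at least $c\varepsilon$. By Markov's inequality for the waiting time, at least $m$ mistakes occur by round $T$ with probability at least $1-m/(c\varepsilon T)$.

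On that event the first $i$ mistakes involve at most $i$ traps. So $A_{h,i}$ holds for at least $m-i$ values of $h$, and

$$\frac1m\sum_h\sum_{i=1}^m\Pr\nolimits_\varnothing(A_{h,i})\ge\frac{m-1}2\Big(1-\frac m{c\varepsilon T}\Big).$$

Under $P_h$ the regret is at least $\sum_i\mathbf 1_{A_{h,i}}$. Lemma 8 gives the stated lower bound, and Proposition 1 gives the matching upper bound. ∎

## 6. Arbitrary Noiseless Sequences

For an arbitrary sequence, one selection step is not enough. The stored states must be consulted repeatedly without being destroyed. We use a continuous-time version of the blended measurement of [22], and we track its damage with the number operator used in [23]. As in private prediction from experts [24], we resample only after observed mistakes.

### 6.1 A reusable sampler

Fix a noiseless sequence and an error-free hypothesis $h_*$. Let $Q_{h,s}$ project onto the range of $\sum_a\ell(a,y_s)M_h^a$, acting on copy $s$. Then $q_{h,s}=\operatorname{Tr}\rho_sQ_{h,s}$ bounds the error probability of $h$ in round $s$, and $q_{h_*,s}=0$.

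Summing over the stored copies, define

$$Q_h=\sum_sQ_{h,s},\qquad W_h=e^{-\eta Q_h},\qquad S=\sum_hW_h,\qquad J_{h,r}=W_h^{1/2}e^{-rS/2}.$$

Since $\sum_h\int_0^\infty J_{h,r}^\dagger J_{h,r}\,dr=\mathbb I$, the $J_{h,r}$ define an instrument, which we call the *sampler*. For operators $A_h$, write

$$\mathfrak E[A_h]=\sum_h\int_0^\infty J_{h,r}^\dagger A_hJ_{h,r}\,dr .$$

For the analysis, purify stored copy $s$ to $\varphi_s$. Put $N_s=\mathbb I-|\varphi_s\rangle\langle\varphi_s|$ and $N=\sum_sN_s$. Note that $Q_{h_*}\le N$. Set

$$\mu=\log m+2,\qquad\delta=\frac1{3\mu},\qquad\eta=10^{-11}\mu^{-3},\qquad\gamma=1-e^{-\eta}.$$

**Lemma 10.** $\mathfrak E[N]\le(1+2\eta^2)N+\eta\mu/2$.

*Proof.* We have $N=\int_0^\infty e^{-rS/2}\,\tfrac12(SN+NS)\,e^{-rS/2}dr$. Hence $\mathfrak E[N]-N=\mathfrak E[D_h]$, where

$$D_h=N-\tfrac12\big(W_h^{1/2}NW_h^{-1/2}+W_h^{-1/2}NW_h^{1/2}\big)=\kappa\sum_s\big(2Q_{h,s}N_sQ_{h,s}-Q_{h,s}N_s-N_sQ_{h,s}\big)$$

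and $\kappa=\cosh(\eta/2)-1\le\eta^2/7$. Since $N_s\le\mathbb I$ and $(Q_{h,s}+N_s)^2\ge0$, we get $D_h\le\kappa(3Q_h+N)$.

Next use $ze^{-z}\le ue^{-z}+e^{-u-1}$ with $u=\log m+2\log(1+r)$. It gives

$$\eta\sum_hQ_hW_h\le uS+e^{-1}(1+r)^{-2}.$$

Conjugate by $e^{-rS/2}$, integrate over $r$, and apply Jensen's inequality on each eigenspace of $S$. This yields

$$\eta\,\mathfrak E[Q_h]\le\log m+2\log(\mathbb I+S^{-1})+e^{-1}\le\mu+2\eta N .$$

The last step uses $S\ge W_{h_*}$, which gives $\log(\mathbb I+S^{-1})\le\log2+\eta Q_{h_*}$.

Combining the two bounds gives $(1-\kappa)\mathfrak E[N]\le(1+6\kappa)N+3\kappa\mu/\eta$, and the claim follows. ∎

We compare the sampler with classical exponential weights. Summing again over stored copies, put

$$x_h=\gamma\sum_sq_{h,s},\qquad Z=\sum_he^{-(1+2\delta)x_h}\in[1,m],\qquad\pi(h)=e^{-(1+2\delta)x_h}/Z.$$

**Lemma 11.** For any state of the purified store, let $\nu$ and $\nu'$ be the expectations of $N$ before and after sampling. For every $H\subseteq[m]$,

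$$\Pr(h\in H)\le54\mu\eta(\nu+\nu')+3e^2\sqrt{\pi(H)}.$$

*Proof.* Split a vector into its components along and orthogonal to $\varphi_s$, and apply Young's inequality. With $\Phi_s=\mathbb I-N_s$, this gives

$$(1-\delta)q_{h,s}\Phi_s-N_s/\delta\le Q_{h,s}\le(1+\delta)q_{h,s}\Phi_s+2N_s/\delta .$$

Insert these bounds into $e^{-\eta Q_{h,s}}=\mathbb I-\gamma Q_{h,s}$. Use $\gamma\le\delta/4$, the inequality $1+z\le e^z$, and $1-z\ge e^{-z-z^2}$ on $[0,1/2]$. Taking tensor products gives

$$e^{-(1+2\delta)x_h}e^{-3\gamma N/\delta}\le W_h\le e^{-(1-\delta)x_h}e^{3\gamma N/\delta}.$$

In particular, $S^{-1}\le Z^{-1}e^{3\gamma N/\delta}$.

Let $\Pi$ be the spectral projector for $N\le n$, where $n=\delta/(6\eta)$. Let $V$ be the isometry of the sampler, $\mathbf 1_H$ the projector onto outcomes in $H$, and $\xi$ a purification of the input. Then

$$\|\mathbf 1_H\Pi V\Pi\xi\|^2\le\sum_{h\in H}\|\Pi W_h\Pi\|\,\langle\xi|\Pi S^{-1}\Pi|\xi\rangle\le\frac eZ\sum_{h\in H}e^{-(1-\delta)x_h}.$$

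Put $\zeta=3\delta/(1+2\delta)\le1/\mu$. By Hölder's inequality, the last sum is at most $m^\zeta(Z\pi(H))^{1-\zeta}\le eZ\sqrt{\pi(H)}$.

Finally,

$$\|\mathbf 1_HV\xi\|\le\|(\mathbb I-\Pi)V\xi\|+\|(\mathbb I-\Pi)\xi\|+\|\mathbf 1_H\Pi V\Pi\xi\|.$$

By Markov's inequality, the squares of the first two terms are at most $\nu'/n$ and $\nu/n$. Squaring the inequality proves the lemma. ∎

### 6.2 Algorithm and regret analysis

Let $K=\lceil2\cdot10^7\mu/\eta\rceil=O(\log^4m)$ and $\alpha=\min\{1,\sqrt{K/T}\}$. The algorithm starts with an empty store and proceeds in epochs.

1. At the start of an epoch, apply the sampler to obtain $h$.
2. In each round, with probability $\alpha$, store the copy and answer arbitrarily. Otherwise answer with $M_h$.
3. After a mistake made with $M_h$, end the epoch with probability $\alpha/5$.
4. After $K$ completed epochs, empty the store and restart.

**Theorem 12.** $c\min\{m,\sqrt T\}\le R_{\rm seq}(T,m)\le\min\{(m-1)/2,\ C\sqrt T\log^2m\}$.

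*Proof.* By Theorem 7 and Proposition 1, only the last bound remains. Consider one run between restarts.

New copies enter with $N_s=0$. The decisions to end epochs depend only on the sampled hypotheses, the unstored copies and independent coins. Since $K\eta^2\le3\cdot10^{-4}\mu^{-2}$, iterating Lemma 10 bounds the expectation of $N$ by $K\eta\mu$ before and after each sampling. A sampling that is never reached is counted as zero.

Consider an epoch that begins after round $t$, with current weights $\pi$. Let $c_s\in\{0,1\}$ be the storage coin of round $s$. For each hypothesis $g$, let $t_g$ be the first $t'$ with $\sum_{t<s\le t'}c_sq_{g,s}\ge1/4$, or $\infty$ if there is none. Let $t^+\le\infty$ be the first time with $\pi\{g:t_g\le t^+\}\ge10^{-6}$.

Call the epoch *bad* if $t_h<t^+$ or if it ends before round $t_h$. We bound the two probabilities in turn.

The set $\{g:t_g<t^+\}$ has $\pi$-mass below $10^{-6}$. It depends on future coins, which are independent of the sampler. Lemma 11 therefore bounds the probability that the epoch starts and has $t_h<t^+$ by

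$$108K\eta^2\mu^2+3e^2\cdot10^{-3}<1/12 .$$

The event $\{s\le t_h\}$ does not depend on $c_s$. So, given $h$ and the past, the probability of ending before $t_h$ is at most

$$\frac\alpha5\,\mathbb E\sum_{t<s\le\min\{t_h,T\}}q_{h,s}=\frac15\,\mathbb E\sum_{t<s\le\min\{t_h,T\}}c_sq_{h,s}\le\frac15\cdot\frac54=\frac14 .$$

The expected number of bad epochs in a run is thus at most $K/3$.

A completed epoch that is not bad lasts at least until $t^+$. During it, $x_g$ grows by at least $\gamma/4$ on a set of $\pi$-mass at least $10^{-6}$. So $\log Z$ falls by at least $10^{-7}\eta$. Since $1\le Z\le m$, there are at most $K/2$ such epochs.

Completing a run therefore requires at least $K/2$ bad epochs, which has probability at most $2/3$. This holds for each run conditionally on the past. Hence at most $3K$ epochs are completed in expectation.

Each mistake made with a hypothesis ends an epoch with probability $\alpha/5$. If $\alpha<1$, the expected number of mistakes is at most $\alpha T+15K/\alpha=16\sqrt{KT}$. If $\alpha=1$, it is at most $T\le\sqrt{KT}$. ∎

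## 7. Discussion and Open Problems

An error-free measurement does not by itself make a task learnable with small regret. The matching game on $n+1$ qubits has $2^n$ hypotheses, each a controlled shift followed by a Hadamard gate and a basis measurement. Over $4^n$ noiseless rounds it forces $\Omega(2^n)$ mistakes, whereas a second copy of each state reduces this to $O(n^2)$. Extensions of [1] must therefore use the structure of the particular task.

Two gaps remain in the minimax bounds. Theorem 7 is tight up to constants when the bandit term attains the minimum on its left side. Elsewhere it leaves a factor of at most $O(\sqrt{\log m})$. For arbitrary sequences, we have proved the storing bound only in the noiseless case.

Our lower bounds concern the hardest games, and particular losses can be easier. In particular, they do not determine the dimension dependence of the pure-state problem in [1]. Classically, the Littlestone dimension [3] gives the mistake bound of each individual class. The conditions of Section 5 identify games at one extreme, and it would be valuable to find a quantity that describes the regret of every quantum game.
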